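# Approximability of the Disjoint 2-Catalog Segmentation Problem: An Algorithm and Conditional Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** In the disjoint 2-catalog segmentation problem, the items are split into two catalogs, the smaller of which holds a prescribed fraction $\sigma$ of them. For equal catalogs a ratio of about 0.8776 is attainable. We prove that, under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm has a constant ratio above $11/12$, even if every customer wants four items. Under the Small-Set Expansion Hypothesis (SSEH), ratio 0.909 is NP-hard. For arbitrary sizes we give a randomized polynomial-time algorithm with ratio $1-\sigma+\sigma^{3/2}/50$. As $\sigma\to0$, the coefficient of $\sigma^{3/2}$ can be brought arbitrarily close to $\pi$, while under SSEH the coefficient 3.6 is NP-hard.

**Keywords** disjoint 2-catalog segmentation; hardness of approximation; semidefinite programming; graph bisection

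## 1 Introduction

Suppose that each customer wants some subset of $n$ items. The items are to be divided between two catalogs of prescribed sizes, each customer receives one catalog, and we maximize the number of wanted items that the customers see. This is the disjoint form of the 2-catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [1]. For equal sizes, Dodis *et al.* [2] obtained ratio 0.65 and Xu *et al.* [3] obtained 0.73. Later algorithms for graph bisection [5, 6, 7] give about 0.8776 (see Remark 1). Zhou and Zhang [4] studied unequal sizes, with a guarantee that falls to about 0.52 when the smaller catalog has 40% of the items.

Less is known about the limits of such algorithms. An approximation scheme for 2-catalog segmentation was excluded by Feige [8] under an average-case hypothesis, and by Saket [10], using Khot's quasi-random PCP [9], unless NP has randomized subexponential algorithms. Gaps for balanced graph partitions follow from SSEH [11, 12]. By the recent preprints [13, 14], a very small gap also follows from P ≠ NP. We know of no earlier worst-case bound close to the algorithmic ratios.

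In this paper we prove two such bounds for equal catalogs: $11/12$ under randomized ETH (Theorem 9) and 0.909 under SSEH (Theorem 12). The first rests on a new four-query PCP whose queries are nearly uncorrelated in pairs. We also determine, under SSEH, how the best ratio behaves when the share $\sigma$ of the smaller catalog is small. It is $1-\sigma+\Theta(\sigma^{3/2})$, with a coefficient asymptotically between $\pi$ and 3.6 (Theorems 4 and 12). We do not determine the exact threshold.

## 2 The disjoint 2-catalog segmentation problem

Let $G=(X,Y,E)$ be a bipartite graph with $n=2r$ items $X$, customers $Y$, $N$ vertices and $m\ge1$ edges. Customer $j$ has neighborhood $S_j$. The catalogs have sizes $r-k$ and $r+k$, where $0\le k<r$, and we put $\sigma=(r-k)/n$. The problem is

$$\max\ \operatorname{val}(C)=\frac1m\sum_{j\in Y}\max\{|S_j\cap C|,\,|S_j\setminus C|\}\qquad\text{s.t. } C\subseteq X,\ |C|=\sigma n.\tag{P}$$

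The *loss* of $C$ is $1-\operatorname{val}(C)$, and $\delta$ denotes the optimal loss. Let $w_i=\deg(i)/m$. The empty set has loss 0, and moving item $i$ changes the loss by at most $w_i$. Let $C_0$ consist of the $\sigma n$ items of smallest degree, and write $\sum_{i\in C_0}w_i=(1-h)\sigma$, where $h\ge0$. Then $\operatorname{val}(C_0)\ge1-\sigma+\sigma h$, so ratio $1-\sigma$ is trivial.

**Remark 1.** For $\sigma=1/2$, (P) reduces to Max-Uncut Bisection, the problem of bisecting a graph with the most uncut edges. Replace every item by $L$ twins and add $|Y|$ isolated vertices. Every solution of (P) extends to a bisection. Conversely, a bisection gives a fractional catalog of size $r\pm|Y|/L$. For large $L$ its size can be corrected at negligible cost, and by convexity of val it can then be made integral without loss. So the ratio of [6, 7] transfers to (P), and our upper bounds for equal catalogs transfer to Max-Uncut Bisection.

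Give each vertex $a$ a 0/1 variable $x_a$. A solution of the semidefinite relaxation is a linear functional $\tilde E$ on polynomials of degree at most 2, with $\tilde E1=1$ and $\tilde Ex_a^2=\tilde Ex_a$. It must be nonnegative on squares and on $x_ax_b$, $x_a(1-x_b)$ and $(1-x_a)(1-x_b)$. Put

$$q_a=\tilde Ex_a,\qquad v_a=q_a(1-q_a),\qquad \delta_{ij}=\tilde E(x_i-x_j)^2.$$

Let $E_i$ denote the average over items, and let $\mathcal K$ be the set of solutions satisfying

$$E_i\,q_i=\sigma,\qquad \frac1m\sum_{ij\in E}\delta_{ij}\le\delta.\tag{SDP}$$

There are vectors $u_a$ with $\langle u_a,u_b\rangle=\tilde Ex_ax_b-q_aq_b$. They satisfy

$$\|u_a\|^2=v_a,\qquad \|u_i-u_j\|^2\le\delta_{ij},\qquad |q_i-q_j|\le\delta_{ij}.\tag1$$

As usual, we ignore the exponentially small errors made in solving semidefinite programs.

## 3 Algorithm

Fix $0<\gamma\le0.01$, and put $\eta=\gamma^3/36$, $\lambda=\eta/64$ and $\zeta=\eta^2\sigma^6/2$. We try all $m+1$ possible values of $\delta$. Instances of bounded size are solved exactly.

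**Step 1.** Compute $C_0$.

**Step 2.** If $\sigma\le\log^{-3}N$, compute Räcke's decomposition trees [15] for $G$. In each tree, use dynamic programming to find a cheapest cut with exactly $\sigma n$ items on one side. Go to Step 5.

**Step 3.** Set $p_i=1/2$ for all items, and perform $\lceil3\lambda^{-2}\ln^2(1/\zeta)\rceil$ rounds of the following.

(a) Choose a random power of two $\hat F\in[\zeta/2,1]$. Among the solutions in $\mathcal K$ with $\hat F\le E_i[q_i(1-p_i)+(1-q_i)p_i]\le2\hat F$, find and record one minimizing
$$\Omega=E_{i,i'}\big|\tilde E(x_i-p_i)(x_{i'}-p_{i'})\big|.$$
If there is none, end Step 3.

(b) By minimax duality, find a matrix $B$ with entries in $[-1,1]$ such that all these solutions satisfy $E_{i,i'}B_{ii'}\tilde E(x_i-p_i)(x_{i'}-p_{i'})\ge\min\Omega$.

(c) Let $a$ be a random row of $B$, with a random sign. Add $\lambda a_i$ to $\ln\frac{p_i}{1-p_i}$ for every $i$, and then clip $p_i$ to $[\zeta,1-\zeta]$.

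**Step 4.** For each recorded solution, put $q'_a=q_a-\gamma v_a$ and $\bar u_a=u_a/\|u_a\|$ (any unit vector if $u_a=0$). Draw a standard Gaussian vector $g$, and select the vertices with $\langle g,\bar u_a\rangle\le\Phi^{-1}(q'_a)$, where $\Phi$ is the normal distribution function. Bring the number of selected items to $\sigma n$ by adding or removing items of smallest degree.

**Step 5.** Output the best catalog found.

When Step 2 does not apply, Steps 3 and 4 are repeated $\exp(O_\gamma(\ln^3(2/\sigma)))$ times. This number is then $N^{o(1)}$, so the running time is polynomial even when $\sigma$ is part of the input.

**Remark 2.** Step 4 is the rounding of Raghavendra and Tan [5], with lowered thresholds so that the catalog is rarely too large. Step 3 replaces their conditioning in the Lasserre hierarchy by a multiplicative-weights search.

## 4 Analysis of the algorithm

For a solution in $\mathcal K$, let $V=E_iv_i$. Note that $V\le\sigma$.

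**Lemma 1.** *With probability at least $\exp(-O_\gamma(\ln^3(2/\sigma)))$, Step 3 records a solution with*
$$E_{i,i'}|\langle u_i,u_{i'}\rangle|\le18\eta\,(V^2+\sigma^6).\tag2$$

**Proof.** Let $x^*$ be an optimal 0/1 solution. In a given round, put $d_i=x_i^*-p_i$ and $F=E_i|d_i|\ge\zeta$. Suppose that $\hat F\le F\le2\hat F$, so that $x^*$ is feasible in (a). We use
$$v_i\le q_i(1-p_i)+(1-q_i)p_i\le2v_i+|q_i-p_i|.$$

If $F<16\zeta/\eta$, the left side of (2) is at most $V\le2\hat F\le16\eta\sigma^6$, and (2) holds.

Suppose that $\min\Omega\le\eta\hat F^2$. Positivity of $\tilde E$, applied to the linear form $E_i\operatorname{sgn}(q_i-p_i)(x_i-p_i)$, gives $(E_i|q_i-p_i|)^2\le\Omega$. Hence $V\ge\hat F/3$, and the left side of (2) is at most $2\Omega\le18\eta V^2$. Again (2) holds.

In the remaining case, put $b_i=E_{i'}B_{ii'}d_{i'}$. Then $|b_i|\le F$ and $E_i|d_ib_i|\ge\eta F^2/4$. So $|b_i|\ge\eta F/8$ for at least a fraction $\eta F/8$ of the rows. With probability at least $\eta\zeta/16$, the vector chosen in (c) therefore satisfies $E_ia_id_i\ge\eta F/8$. Writing $x_i^\circ=\zeta+(1-2\zeta)x_i^*$, we then have
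$$E_ia_i(x_i^\circ-p_i)\ge\eta F/8-\zeta\ge4\lambda F.$$

Let $\Psi=E_i\mathrm{KL}(x_i^\circ\|p_i)$, where KL is binary relative entropy. As a function of $\ln\frac{p_i}{1-p_i}$, the $i$th term has derivative $p_i-x_i^\circ$ and second derivative $p_i(1-p_i)\le|d_i|$. The latter at most doubles during the update, and clipping does not increase $\Psi$. Thus $\Psi$ falls by at least $4\lambda^2F-\lambda^2F=3\lambda^2F$. In particular, $\Psi\ge\zeta^2$ before the round.

On the other hand, $\Psi\le3F\ln(1/\zeta)$. Indeed, if $x_i^*=1$, the $i$th term is at most $\ln(1/p_i)+\zeta\ln(1/\zeta)\le3(1-p_i)\ln(1/\zeta)$, and the case $x_i^*=0$ is symmetric. So $\Psi$ is multiplied by at most $1-\lambda^2/\ln(1/\zeta)$.

Initially $\Psi<1$. If all random choices are favorable, the remaining case therefore cannot occur in every round. Multiplying the probabilities of these choices proves the lemma. □

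**Lemma 2.** *Let a solution in $\mathcal K$ satisfy (2), and put*
$$W=\sum_{i\in X}w_i(4v_i)^{\pi/2-1},\qquad \Theta=\delta+\min\Big\{2\sqrt{\delta W},\ \frac2\pi\sqrt{\delta W}+3\delta^{3/4}\Big\}.$$
*With probability at least $\gamma/2$, Step 4 gives a catalog of loss at most $(1+4\gamma)\Theta+6\gamma\sigma$.*

**Proof.** We have $q'_a(1-q'_a)\le(1+\gamma)v_a$ and $|q_i'-q_j'|\le(1+\gamma)\delta_{ij}$. For an edge $ij$, let $\theta$ be the angle between $\bar u_i$ and $\bar u_j$, and let $t=\Phi^{-1}(q'_i)$. The edge is separated with probability at most
$$|q'_i-q'_j|+\frac1\pi\int_0^\theta e^{-t^2/(1+\cos\varphi)}d\varphi\le(1+\gamma)\Big(\delta_{ij}+\frac\theta\pi(4v_i)^{\pi/4}\Big).$$
Here we used Pólya's inequality $4\Phi(t)(1-\Phi(t))\ge e^{-2t^2/\pi}$.

If $v_i>0$, put $s=\sqrt{\delta_{ij}/v_i}$. By (1), either $s\ge1$ or $\theta\le\arcsin s$. In both cases $\theta\le\min\{\pi s,\ s+3s^{3/2}\}$. We substitute these bounds and average over the edges, using Cauchy–Schwarz, Jensen's inequality and $\pi/4>3/4$. The expected loss before the size correction is then at most $(1+\gamma)\Theta$.

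The fraction of selected items has mean $\sigma-\gamma V$. By Gebelein's inequality, the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of those variables. So (2) bounds the variance of this fraction by $\gamma^3(V+\sigma^3)^2$. With probability at least $1-\gamma$, the fraction lies in $[\sigma-3\gamma\sigma,\ \sigma+\gamma\sigma^3]$. On this event, adding items costs at most $6\gamma\sigma$ and removing items costs at most $\gamma\sigma^2$. Markov's inequality, conditioned on this event and with factor $1+\gamma$, finishes the proof. □

**Lemma 3.** $W\le h+\sigma+\min\{2\sqrt\sigma,\ (4\sigma)^{\pi/2-1}\}$.

**Proof.** Every item outside $C_0$ has $w_i\ge(1-h)/n$. Hence $\sum_i(w_i-1/n)_+=\sum_i(1/n-w_i)_+\le h+\sigma$. Since $4v_i\le1$, we get $W\le h+\sigma+E_i(4v_i)^{\pi/2-1}$. Now use $1/2<\pi/2-1<1$ and Jensen's inequality. □

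**Theorem 4.** *For every $\xi\in(0,1)$ there are $\sigma_0>0$ and a randomized polynomial-time algorithm for (P) which, with probability at least $1/2$, attains the ratio*
$$\rho\ge1-\sigma+\sigma^{3/2}/50\quad\text{for all }\sigma,\qquad \rho\ge1-\sigma+(\pi-\xi)\sigma^{3/2}\quad\text{for }\sigma\le\sigma_0.$$

**Proof.** Take $\gamma=\xi/100$, and write the claimed ratio as $1-\sigma+A$. The ratio of $C_0$ is at least $1-\sigma+\sigma h+(1-\sigma)\delta$. So we may assume
$$\sigma h+(1-\sigma)\delta<A.\tag3$$
It now suffices to find a catalog of loss at most $\sigma-A$.

Suppose that Step 2 applies. Each of Räcke's trees dominates all cuts of $G$, and a convex combination of the trees overestimates every cut by at most a factor $O(\log N)$ [15]. The loss is thus $O(\delta\log N)=O(\sigma/\sqrt{\log N})$, which suffices for large $N$.

Otherwise we apply Lemmas 1–3. For $A=\sigma^{3/2}/50$, (3) gives $\delta\le\sigma^{3/2}/25$ and $W\le2.73\sqrt\sigma$. Then $\Theta\le0.7\sigma$, and the loss is at most $0.8\sigma$.

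For $A=(\pi-\xi)\sigma^{3/2}$, (3) gives $\delta=O(\sigma^{3/2})$ and $\delta h\le A^2/(4\sigma(1-\sigma))$. Also $W\le h+o(\sqrt\sigma)$ as $\sigma\to0$. Hence $\Theta\le(1-\xi/\pi+o(1))\sigma$, and for small $\sigma$ the loss is at most $(1-\xi/5)\sigma\le\sigma-A$. □

## 5 The upper bound 11/12 for equal catalogs

A *weighted instance* consists of item types with a probability measure $\mu$, and a distribution on $D$-tuples of types. We require that a random entry of a random tuple has type $a$ with probability at most $\Lambda\mu(a)$, for a constant $\Lambda$. Given a map $x$ from types to $[0,1]$, put each entry of a random tuple in the first catalog independently, with the probability that $x$ gives its type. Let $\operatorname{val}(x)$ be the expected fraction of entries on the majority side. Then $|\operatorname{val}(x)-\operatorname{val}(x')|\le\Lambda E_\mu|x-x'|$.

**Lemma 5.** *Fix $D,\Lambda,\xi$ and a rational $\sigma$. A weighted instance can be converted in polynomial time into an instance of (P), with all $|S_j|=D$, whose optimum is within $\xi$ of $\max\{\operatorname{val}(x):E_\mu x=\sigma\}$.*

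**Proof.** Let $\xi'\ll\xi/\Lambda$. Take a polynomially large even $n$ with $\sigma n$ an integer. Create $n_a\ge D^2/\xi'$ items of type $a$, where $\sum_an_a=n$ and $\sum_a|n_a/n-\mu(a)|\le\xi'$. Draw a tuple of types, and then an independent uniform item for each entry.

A catalog containing a fraction $x(a)$ of each type has expected value $\operatorname{val}(x)$. Feasible catalogs and feasible maps $x$ correspond up to $O(\xi')$ in $L_1(\mu)$. A draw repeats an item with probability at most $\xi'$. For each tuple of distinct items having probability $q$, create $\lfloor qn^D/\xi'\rfloor$ customers. This changes the distribution by $O(\xi')$. □

Randomized ETH, together with sparsification [22], says that 3SAT formulas of size $M$ cannot be decided in randomized time $2^{o(M)}$. We use two published results.

- For every $\eta_0>0$, such a formula reduces in polynomial time to $M^{1+o(1)}$ three-variable linear equations over $\mathbb F_2$. If the formula is satisfiable, a fraction $1-\eta_0$ of the equations can be satisfied. Otherwise at most 0.51 can [20].
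- If a two-prover game with bounded answers has value at most 0.95, its $u$-fold parallel repetition has value at most $c^u$, for a constant $c<1$ [21].

The aim of our construction is that of Khot's PCP [9], and its Fourier analysis follows Håstad [16]. We hide the equations by the secret sharing used in private information retrieval [17]. Low-rank matrices were used to obtain expansion in [18], and the last step of Lemma 8 is an idea from direct-product testing [19].

**The equations.** Take three copies $x^1,x^2,x^3$ of the variables, and replace each equation by its three cyclic shifts, using $x^l$ in position $l$. If all three hold, then $x^1+x^2+x^3$ satisfies the original equation. We obtain $m_0$ equations, with value at least $1-\eta_0$ or at most 0.84.

Next, give each variable as many *clones* as it has occurrences. A *random equation* is a uniform equation with an independent uniform clone of each of its variables. This does not change the value, and each of the $3m_0$ clones is used with probability $1/m_0$. Let $d=O(\sqrt{m_0})$ be even, with $d^2/4>3m_0$. Give clone $i$ independent uniform vectors $\alpha_i,\beta_i\in\mathbb F_2^d$.

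**Lemma 6.** *For fixed $\varepsilon>0$, with probability $1-o(1)$:*

*(1) the matrices $\alpha_i\beta_i^T$ are linearly independent;*

*(2) the string of six vectors belonging to a random equation is $\varepsilon$-biased, that is, every nontrivial character has mean at most $\varepsilon$ in absolute value.*

**Proof.** (1) Let $U$ be a space of matrices with $\dim U<d^2/4$. The vectors $\alpha$ for which $\{\beta:\alpha\beta^T\in U\}$ has dimension at least $d/2$ span fewer than $d/2$ dimensions. Hence $\Pr[\alpha\beta^T\in U]\le2^{1-d/2}$. Apply this to the clones one at a time.

(2) The mean of a fixed character has expectation 0, and each clone affects it by at most $2/m_0$. By McDiarmid's inequality, its absolute value exceeds $\varepsilon$ with probability at most $2e^{-\varepsilon^2m_0/6}$. There are only $2^{6d}$ characters. □

**The instance.** Fix vectors as in Lemma 6, an integer $u$ and an even integer $T>4$. An item type is a pair consisting of a $d\times d$ matrix over $\mathbb F_2$ and a bit. A customer is drawn as follows.

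1. Draw $u$ independent random equations, with right sides $b_1,\dots,b_u$. Their $3u$ variable *slots* carry an $\varepsilon$-biased string $z$ of pairs $(\alpha,\beta)$. Choose uniform *shares* $s_1,\dots,s_T$ subject to $s_1+\dots+s_T=z$.
2. Let $I=[T]\times[3u]$, $I_t=\{t\}\times[3u]$ and $J_t=I\setminus I_t$. Let $P$ and $Q$ be the matrices whose columns of index $(t,l)$ are the two vectors in slot $l$ of $s_t$. *View $t$* is the pair $(P_t,Q_t)$ of their restrictions to the columns $J_t$. It is uniform and independent of the equations.
3. Let $e_l\in\mathbb F_2^I$ be the indicator of $[T]\times\{l\}$, so that $(Pe_l,Qe_l)$ is the pair in slot $l$ of $z$. Draw $a\in\mathbb F_2^u$ uniformly. Choose matrices $C_t\in\mathbb F_2^{J_t\times J_t}$, extended by zeros, and bits $c_t$, for $t=1,\dots,4$, uniformly subject to
$$\sum_{t=1}^4C_t=\sum_{j=1}^ua_j\sum_{l\in\text{equation }j}e_le_l^T,\qquad \sum_{t=1}^4c_t=1+\sum_{j=1}^ua_jb_j.$$
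4. The customer wants the four types $(M_t,c_t)$, where $M_t=P_tC_tQ_t^T$.

Each entry of $I\times I$ belongs to at least two of the four sets $J_t\times J_t$. So the third step is possible, and each $C_t$ is uniform and independent of the views. All four types have the same law, which we take as $\mu$. Keeping only its support, the instance has size $2^{O(\sqrt{m_0})}$.

The majority fraction among four signs $y_t=\pm1$ equals
$$\frac{11}{16}+\frac1{16}\Big(\sum_{t<t'}y_ty_{t'}-y_1y_2y_3y_4\Big).\tag4$$
Let $E_\mu x=1/2$, and write $2x(M,c)-1=g(M)+(-1)^cf(M)$. Then $|f|,|g|\le1$ and $Eg=0$.

For $t\in[T]$, let $\hat f_t(Z)$ be the Fourier coefficient of $C\mapsto f(P_tCQ_t^T)$ at $Z$, and define $\hat g_t$ likewise. A matrix $Z\in\mathbb F_2^{I\times I}$ is understood to be restricted to $J_t\times J_t$ here. Such a matrix assigns the bit $e_l^TZe_l$ to slot $l$. Let $\mathcal Z_b$ be the set of $Z$ that satisfy all $u$ equations, and let $\mathcal Z_0$ be the corresponding set for right sides 0. Fourier expansion and averaging over $a$ turn (4) into
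$$16\operatorname{val}(x)=11+6E[g(M_1)g(M_2)]-E\sum_{Z\in\mathcal Z_0}\prod_{t=1}^4\hat g_t(Z)+E\sum_{Z\in\mathcal Z_b}\prod_{t=1}^4\hat f_t(Z).\tag5$$

Let $I_0=I_5\cup\dots\cup I_T$ and $\ell=|I_0|$. The *corner* of a matrix is its restriction to $I_0\times I_0$. We need three facts.

(A) For invertible $G,H$, replacing $(P_t,Q_t)$ by $(P_tG,Q_tH)$ preserves the law of the view. It moves the coefficient at $Z$ to $G^TZH$.

(B) If $Z\ne0$ and $G,H$ are uniform invertible matrices, the corner of $G^TZH$ vanishes with probability at most $2^{1-\ell}$. Indeed, a nonzero functional vanishes on a random $\ell$-dimensional subspace with probability at most $2^{-\ell}$, and we apply this once on each side.

(C) Fix all shares except $s_t$ and $s_{t'}$. Since $z$ is $\varepsilon$-biased, all real functions $\phi,\psi$ satisfy $E[\phi(s_t)\psi(s_{t'})]\le E\phi\,E\psi+\varepsilon\|\phi\|_2\|\psi\|_2$.

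**Lemma 7.** *We have*

*(1) $E[g(M_1)g(M_2)]\le\varepsilon+2^{-3u}+2^{18u^2-\ell}$,*

*(2) $E\sum_{Z\in\mathcal Z_0}\prod_{t=1}^4\hat g_t(Z)\ge-2^{18u^2}/(T/2-1)$.*

**Proof.** (1) The matrices $C_1$ and $C_2$ are independent except in the $18u^2$ entries of $I_3\times I_4$ and $I_4\times I_3$. So only the terms $\hat g_1(Z)\hat g_2(Z)$ with $Z$ supported there survive. A nonzero $Z$ has at least $2^\ell$ images under (A). By Parseval's identity $E\hat g_t(Z)^2\le2^{-\ell}$, so the nonzero $Z$ contribute at most $2^{18u^2-\ell}$.

By (C), the term $Z=0$ is at most $\varepsilon+E\big(E[\hat g_1(0)\mid s_3,\dots,s_T]\big)^2$. Expand $\hat g_1(0)$ in the characters of $(P_1,Q_1)$. It has mean zero and is invariant under (A), so its coefficients are constant on orbits. A random invertible matrix sends a nonzero row to a uniform nonzero row. Thus at most a fraction $2^{-3u}$ of any nontrivial orbit avoids the $3u$ columns of $s_2$. Only those characters survive the conditional expectation.

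(2) For $i=1,\dots,T/2$, let $\phi_i=\mathbf 1_{\mathcal Z_0}\hat g_{2i-1}\hat g_{2i}$, and use the inner product $E\sum_Z$. Two views cover all but $18u^2$ entries of $Z$, so $\|\phi_i\|^2\le2^{18u^2}$. The shares are exchangeable, so every $\langle\phi_i,\phi_{i'}\rangle$ with $i\ne i'$ equals the quantity in the statement. Now use $\|\sum_i\phi_i\|^2\ge0$. □

**Lemma 8.** *If the formula is unsatisfiable, then for every $\tau\in(0,1)$,*
$$E\sum_{Z\in\mathcal Z_b}\prod_{t=1}^4\hat f_t(Z)\le4(\tau^2+2^{1-\ell})^{1/4}+\frac{6\varepsilon}{\tau^2}+\frac{c^u+8\tau^{-4}2^{-\ell}}{\varepsilon^3\tau^8}.$$

**Proof.** Call $Z$ *heavy* for view $t$ if $|\hat f_t(Z)|\ge\tau$. A view has at most $\tau^{-2}$ heavy matrices. Let $\omega_t(y)$ be the sum of its squared coefficients with corner $y$. Every entry belongs to at least two views. Summing out the entries outside the corner one at a time by Cauchy–Schwarz, and then using Hölder's inequality, gives
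$$\sum_Z\prod_{t=1}^4|\hat f_t(Z)|\le\sum_y\prod_{t=1}^4\omega_t(y)^{1/2}\le\prod_{t=1}^4\Big(\sum_y\omega_t(y)^2\Big)^{1/4}\le1.$$
If we keep only the non-heavy coefficients of view $t$, then (A) and (B), applied to differences of two matrices, give $E\sum_y\omega_t(y)^2\le\tau^2+2^{1-\ell}$. The quantity in the lemma is therefore at most
$$4(\tau^2+2^{1-\ell})^{1/4}+\Pr[\mathcal E],$$
where $\mathcal E$ is the event that some $Z\in\mathcal Z_b$ is heavy for all four views.

To bound $\Pr[\mathcal E]$, consider the following game. The first prover receives the $u$ equations and must assign satisfying values to their slots. The second receives one random slot of each equation, with its clone, and must give the same values. Let $O$ be the set of these slots. For $u=1$ the value is at most $1-0.16/3<0.95$, so in general it is at most $c^u$.

Let the provers use all shares except $s_4$ as common randomness. The first computes $s_4$. If $\mathcal E$ holds, he answers according to a witness $Z$.

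The second knows view 4 and the slots $O$ of $s_4$. Let $K$ be the set of columns that he knows. For $t=1,2,3$ independently, he simulates view $t$ by filling the rest of $s_4$ at random. He then picks a random heavy matrix for each of his four views. Suppose that the $t$th of these agrees with $Z$ on $(J_t\cap K)^2$ for every $t$. Then he knows $Z$ on $K\times K$, and hence knows $e_l^TZe_l$ for all $l\in O$, so the provers win.

For $t\le3$, call the corner of a heavy matrix of view $t$ *rare* if the simulated view has a heavy matrix with that corner with probability less than $\varepsilon$. Fix $O$ and all shares except $s_t$ and $s_4$. Let $A_y$ be the probability that $y$ is a rare corner of view $t$, an event depending only on $s_4$. Let $B_y$ be the probability that $y$ is the corner of a heavy matrix of view 4, an event depending only on $s_t$. Then $A_y\le\varepsilon$, and both $\sum A_y$ and $\sum B_y$ are at most $\tau^{-2}$. By (C), some $y$ has both properties with probability at most
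$$\sum_y\big(A_yB_y+\varepsilon\sqrt{A_yB_y}\big)\le2\varepsilon\tau^{-2}.$$

Thus, with probability at least $\Pr[\mathcal E]-6\varepsilon\tau^{-2}$, the witness exists and its corner is rare for no $t\le3$. In that case all four chosen matrices have this corner with probability at least $\varepsilon^3\tau^8$.

Finally, the true and simulated views $t$ share the columns $J_t\cap K$ and are otherwise independent. Applying the same random $G,H$ to their shared columns preserves their joint law. By (A) and (B), the probability that they have heavy matrices with equal corners but different restrictions to $(J_t\cap K)^2$ is at most $\tau^{-4}2^{1-\ell}$. Altogether,
$$c^u\ge\varepsilon^3\tau^8\big(\Pr[\mathcal E]-6\varepsilon\tau^{-2}\big)-8\tau^{-4}2^{-\ell}.\qquad\square$$

**Theorem 9.** *Assume randomized ETH, and let $\xi>0$. No randomized polynomial-time algorithm approximates (P) with $\sigma=1/2$ within $11/12+\xi$, even when every customer wants exactly four items.*

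**Proof.** Suppose that the formula is satisfiable. By Lemma 6(1), some linear functional $L$ sends each $\alpha_i\beta_i^T$ to the value of clone $i$ in a best assignment. Put $x(M,c)=L(M)+c \bmod 2$, so that $E_\mu x=1/2$. With probability at least $1-u\eta_0$ all $u$ equations hold. The customer's four values then have odd sum, so three of them agree. Hence $\operatorname{val}(x)\ge3/4-u\eta_0$.

Suppose that the formula is unsatisfiable. Choose $\tau$ small, then $\varepsilon$ small, then $u$ large, then $T$ large. By (5) and Lemmas 7 and 8, every feasible $x$ has value at most $11/16$ plus an arbitrarily small constant.

Choose $\eta_0\ll\xi/u$ and apply Lemma 5. An algorithm with ratio $11/12+\xi$ would distinguish the two cases, and so decide a formula of size $M$ in randomized time $2^{M^{1/2+o(1)}}$. □

**Remark 3.** Lemma 7(1) holds in both cases. So in every balanced split of these instances, two items wanted by a common customer have average correlation at most an arbitrarily small constant. By (4), any instance with four-item customers and this property has optimum at most about $3/4$, while a random split has value $11/16-o(1)$. For this class, the constant $11/12$ is therefore best possible.

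## 6 The upper bounds of $\rho$ under small-set expansion

SSEH [11] states that for every $\eta>0$ there is $\nu>0$ for which the following cases are NP-hard to distinguish, given a regular graph $H$.

- YES: some vertex set of measure $\nu$ is left by a random step with probability at most $\eta$.
- NO: every vertex set of measure $\nu$ is left with probability at least $1-\eta$.

For $0<\theta<\pi/2$, let $\Gamma(a,b)$ be the probability that two standard Gaussians with correlation $\cos\theta$ are below $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$, respectively. Put
$$L_\theta(a)=\min_b\,[a+b-2\Gamma(a,b)],\qquad P_\theta=1.2\,(1-0.6^{\,1-\cos\theta}).$$

**Lemma 10.** *The function $L_\theta$ is concave and symmetric about $1/2$. Moreover, $L_\theta(0)=0$ and $L_\theta(0.4)\ge(\theta-0.0316\tan\theta)/\pi$.*

**Proof.** Let $t=\Phi^{-1}(a)$. Differentiation shows that the minimum is at $\Phi^{-1}(b)=t/\cos\theta$, and then that $L_\theta'(a)=1-2\Phi(t\tan\theta)$. This gives concavity and symmetry, and $L_\theta(0)=0$ is immediate. Also $L_\theta(1/2)=\theta/\pi$ and $|L_\theta'(a)|\le\sqrt{2/\pi}\,|t|\tan\theta$. Integrating gives $\pi L_\theta(a)\ge\theta-(1-e^{-t^2/2})\tan\theta$. At $a=0.4$ we have $1-e^{-t^2/2}<0.0316$. □

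The next reduction adapts that of Raghavendra, Steurer and Tulsiani [12], with the labels removed. It uses the following form of the Majority Is Stablest theorem [23, 24]. Let $z\in\{0,1\}^R$ have independent bits of mean $\beta$. Form $z'$ by keeping each bit with probability $\cos\theta$ and redrawing it otherwise. For every $\xi>0$ there are $\tau,d$, independent of $R$, such that
$$E[f(z)g(z')]\le\Gamma(Ef,Eg)+\xi$$
whenever $f,g$ take values in $[0,1]$ and all their degree-$d$ influences are at most $\tau$.

**Lemma 11.** *Assume SSEH, and fix $\xi>0$ and $\theta$ with $\cos\theta$ rational. For weighted instances with $\Lambda=1$ and a suitable constant $D$, it is NP-hard to distinguish the following cases:*

*(1) some $x$ with $E_\mu x=0.4$ has loss at most $P_\theta+\xi$;*

*(2) every $x$ has loss at least $L_\theta(E_\mu x)-\xi$.*

**Proof.** Choose $\beta,\kappa$ small, then $\tau,d$ as above, and then $\eta$ small. Let $R=\lceil\ln(5/3)/(\beta\nu)\rceil$. Draw a uniform $R$-tuple $A$ of vertices of $H$. Independently for each $i$, let $B_i$ be a uniform vertex with probability $\kappa$, and a random neighbor of $A_i$ otherwise. Draw $B'$ from $A$ independently in the same way. Define the multisets
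$$U=\{B_i:z_i=1\},\qquad U'=\{B'_i:z'_i=1\}.$$
The types are multisets, and $\mu$ is the law of $U$. A customer draws $U'$, and then $D$ independent samples of $U$ given $U'$. Up to an error $1/\sqrt D$, the loss of $x$ is
$$\min_y E\big[x(U)+y(U')-2x(U)y(U')\big],\tag6$$
where $y$ ranges over maps from types to $[0,1]$.

In the YES case, let $S$ be the given set, and let $x=y$ indicate that a multiset meets $S$. A coordinate puts a vertex of $S$ into $U$ with probability $\beta\nu$. It does so for both $U$ and $U'$ with probability at least $\beta\nu(1-2\eta-2\kappa)\cos\theta$. Up to arbitrarily small errors, it follows that
$$\Pr[x(U)=0]=0.6,\qquad \Pr[x(U)=x(U')=0]\ge0.6^{\,2-\cos\theta}.$$
A small adjustment of $x$ gives (1).

Consider the NO case. For a vertex set $S$ of measure $s$, the fraction $e(S)$ of edges inside $S$ satisfies
$$e(S)\le\eta\,(\nu+2s^2/\nu).\tag7$$
To see this, pass to a superset, or to a random subset, of measure $\nu$. Taking $s=1$ shows that $\nu\le4\eta$, so we may assume $d/R\le\tau/2$.

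Let $x^B(z)=x(\{B_i:z_i=1\})$ and $x_A=E[x^B\mid A]$, and define $y_A$ likewise. Then $E[x(U)y(U')]=E[x_A(z)y_A(z')]$. We show that these functions usually have the right means and small influences.

For fixed $z$, the value $x_A(z)$ depends only on the $A_i$ with $z_i=1$. Its Efron–Stein component on a nonempty set $J$ therefore vanishes except for a fraction $\beta^{|J|}$ of the $z$. Cauchy–Schwarz on each component gives $\operatorname{Var}_A(E_zx_A)\le\beta$.

Now fix $A_2,\dots,A_R$. Let $\psi(b)\in[0,1]$ be the expected degree-$d$ influence of coordinate 1 on $x^B$ when $B_1=b$. The influences of $x^B$ sum to at most $d$, and the coordinates drawn uniformly are exchangeable. Hence
$$E_b\psi(b)\le d\,E\frac1{1+\mathrm{Bin}(R-1,\kappa)}\le\frac d{\kappa R}.$$
By convexity, the influence of coordinate 1 on $x_A$ is at most $(H\psi)(A_1)+d/R$, where $H\psi$ is the average of $\psi$ over neighbors. It can exceed $\tau$ only if $A_1$ lies in $S_1=\{H\psi>\tau/2\}$.

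From a vertex of $S_1$, a step reaches $S_2=\{\psi>\tau/4\}$ with probability at least $\tau/4$. By Markov's inequality, $S_1\cup S_2$ has measure at most $K\nu$, with $K$ independent of $\eta$ and $\nu$. By (7), $S_1$ has measure at most $4\eta\nu(1+2K^2)/\tau$. Since $R\nu$ is bounded independently of $\eta$, a union bound shows that $x_A$ has an influence above $\tau$ with arbitrarily small probability.

The same statements hold for $y_A$. As $\Gamma$ is Lipschitz, $E[x(U)y(U')]$ is at most $\Gamma(Ex,Ey)$ plus an arbitrarily small error. With (6), this gives (2). □

**Theorem 12.** *Assume SSEH, and let $\sigma$ be a fixed rational number. It is NP-hard to approximate (P)*

*(1) within $0.909$, if $0.4\le\sigma\le0.5$;*

*(2) within $1-\sigma+3.6\,\sigma^{3/2}$, if $\sigma$ is sufficiently small.*

**Proof.** Call the instance of Lemma 11 the *core*. We omit the errors in Lemmas 5 and 11, which can be made arbitrarily small once $\sigma$ is fixed.

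(1) Give the core measure $(1-\sigma)/0.6$, and give the remaining measure to a type that nobody wants. The mean of a feasible $x$ on the core then lies in $[0.4,0.6]$, and it can equal 0.4. Take $\cos\theta=0.78$, so that $\theta>0.6761$ and $\tan\theta<0.8023$. In the first case of Lemma 11 the optimal loss is at most $P_\theta<0.1276$. In the second it is at least $L_\theta(0.4)>0.2071$. Finally, $0.7929/0.8724<0.909$.

(2) Give the core measure $2.5\sigma$ and a fraction $h$ of the customers. Give the remaining measure to one new type, and let each remaining customer want $D$ items of that type. Choose $h=1.8\sqrt\sigma$ and $\theta=3.25\sigma/h$, up to factors $1+o(1)$ that make $h$ and $\cos\theta$ rational. By Lemma 10, $hL_\theta(0.4)\ge\sigma$ for small $\sigma$.

In the first case of Lemma 11, a catalog inside the core has loss at most
$$hP_\theta\le0.3065\,h\theta^2\le1.799\,\sigma^{3/2}.$$

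In the second case, a feasible $x$ has some mean $a\le0.4$ on the core. On the new type it has a value $b$ with $\sigma(1-2.5a)\le b\le1/2$. By concavity, its loss is at least
$$hL_\theta(a)+(1-h)b\ge2.5a\sigma+(1-h)\sigma(1-2.5a)\ge(1-h)\sigma.$$
The ratio of the two optimal values is thus at most $1-\sigma+(3.599+o(1))\sigma^{3/2}$. □

Table 1

| Case | Attainable ratio | Upper bound | Hypothesis |
|---|---|---|---|
| $\sigma=1/2$ | about 0.8776 [6, 7] | $11/12+\xi$ | randomized ETH |
| $\sigma=1/2$ | about 0.8776 [6, 7] | 0.909 | SSEH |
| small $\sigma$ | $1-\sigma+(\pi-\xi)\sigma^{3/2}$ | $1-\sigma+3.6\sigma^{3/2}$ | SSEH |

Table 1 collects the bounds. The bound 0.909 holds throughout the range $0\le k\le0.2r$ tabulated in [4]. The gaps between 0.8776 and 0.909, and between $\pi$ and 3.6, remain open.
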